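\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wl}{\underline{W}}
\newcommand{\Wu}{\overline{W}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic universality of the exponential-utility retention\\ for excess-of-loss reinsurance under the expected value principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
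\maketitle

\begin{abstract}
\noindent
Under the expected value principle with loading $\theta$ and zero interest, an insurer with constant risk aversion $\eta$ chooses the excess-of-loss retention $\log(1+\theta)/\eta$. We prove that this formula also governs much more general criteria. The claims have a positive density and finite variance, and are modulated by a stochastic factor with compact state space which satisfies a two-sided Doeblin condition. The main theorem concerns any monotone solution of the dynamic programming principle. If its logarithm agrees with that of an exponential solution up to $o(\rho)$ on a box of size $\rho\to\infty$, then the two are locally proportional in the limit, and all asymptotically optimal strategies converge to the constant retention on bounded time intervals. For every utility whose risk aversion is bounded away from zero and infinity, the theorem applies at a large horizon $T$ to all initial capitals outside a set of density $O(T^{-1/2})$. The risk aversion need not have a limit at infinity. The effective $\eta$ solves a scalar conservation law whose flux depends on the claim size distribution and on the dynamics of the factor. We also identify the limiting ruin-minimizing retention, and obtain the Cram\'er--Lundberg asymptotics of the minimal ruin probability in the factor model.
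\end{abstract}

\noindent\textbf{\textit{Keywords:}} optimal reinsurance, excess-of-loss reinsurance, stochastic factor model, turnpike theorem, ruin probability, Lax--Oleinik formula.\\
\textbf{\textit{JEL Classification codes:}} G220, C610.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91B30, 60F10, 49L20.

\section{Introduction}

This paper asks which excess-of-loss retention is optimal when the insurer's criterion is not the exponential utility. For that utility the answer is explicit. With risk aversion $\eta$, zero interest and the expected value principle with loading $\theta$, the optimal retention is
\begin{equation}\label{eq:alpha}
\alpha_\eta\doteq\frac{\log(1+\theta)}{\eta}.
\end{equation}
This appears in \citet{ZRZ} for the Cram\'er--Lundberg model. \citet{BC} extended it to a model where a stochastic factor drives both the intensity and the size of the claims. They noted that the answer ignores the claim size distribution, and found this unrealistic. For other criteria the wealth cannot be factored out of the Hamilton--Jacobi--Bellman (HJB) equation, and the optimal retention is usually computed numerically, as in \citet{HV} and \citet{DW}.

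Our goal is to show that \eqref{eq:alpha} is the asymptotic answer for a very wide range of criteria, with a value of $\eta$ which is selected by the risk model. The main result, Theorem~\ref{thm:main}, does not refer to any particular criterion. It says that a rough estimate of the logarithm of a value function on a large box forces its exact local form, and with it the optimal strategy. We draw three consequences.
\begin{enumerate}
\item Take any utility whose absolute risk aversion lies between two positive constants. For a large horizon $T$ and any capital $x$ outside a set of density $O(T^{-1/2})$, the optimal retention is initially close to $\log(1+\theta)/\eta_T(x)$. Here $\eta_T(x)$ is the entropy solution of
\begin{equation}\label{eq:claw}
\partial_T\eta+\partial_x\Lambda(\eta)=0
\end{equation}
(Theorem~\ref{thm:utility}). The utility enters only through the initial condition. The claim size distribution and the dynamics of the factor enter through the flux $\Lambda$, a principal eigenvalue.
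\item If the utility has exponential rates at $\pm\infty$, the limiting retention is explicit (Corollary~\ref{cor:riemann}).
\item The same form is optimal in the limit for the probability of insolvency and for the probability of ruin, in finite or infinite time. When an adjustment coefficient $R$ exists, the minimal probability of ultimate ruin is asymptotic to $C\,h_R(y)e^{-Rx}$, where $y$ is the state of the factor (Section~\ref{sec:ruin}).
\end{enumerate}

Three lines of earlier work are close to ours. The first is the theory of portfolio turnpikes; see \citet{HR}, \citet{DRB} and, for factor models, \citet{GKRX}. There the utility resembles a power at infinity, and the limit inherits that power. Theorem~\ref{thm:utility} needs neither such a limit nor concavity. The second is the link between ruin and exponential utility found by \citet{Fer} and \citet{Bro}. In the classical risk model, exact asymptotics and convergence of the ruin-minimizing strategy are established in \citet{HS} and \citet[Chapter~4]{Sch}, while \citet{Cen} studied the finite-time exponential bound for a fixed retention. The uncontrolled model in a Markov environment is treated in \citet{Asm}. The third is large deviations control, where an endogenous risk aversion also appears; see \citet{Pha}, \citet{Stu}, \citet{HNS} and \citet{Nag}. These results are logarithmic. They do not identify the optimal strategy, because a change of strategy on a bounded time interval need not affect the exponential rate. Theorem~\ref{thm:main} supplies this step in our model. We do not know an earlier result which does so for arbitrary criteria.

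The proof combines several classical ideas. We use the variational formula and the one-sided estimate for \eqref{eq:claw} \citep{Lax}, and perturbed test functions \citep{Eva}. We pass from large to small scales, in the spirit of \citet{AL}. At the scale of one claim we compare the value function with its translates and use an entropy bound, as in the Liouville theorems of \citet{CD} and \citet{Ave}.

We treat the expected value principle only, with zero interest and a factor with compact state space. With a nonzero rate, even the exponential-utility retention tends to $0$ or $\infty$ as the horizon grows.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:hjb} describes the exponential solutions of the HJB equation and derives two estimates from them. The main theorem is proved in Section~\ref{sec:main}, and applied to utilities in Section~\ref{sec:utility} and to solvency criteria in Section~\ref{sec:ruin}. Two standard facts are justified in the Appendix.

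\section{Model formulation}\label{sec:model}

The following two assumptions are in force throughout.

\begin{Assumption}[Stochastic factor]\label{ass:Y}
$Y$ is a Feller process with generator $\mathcal G$ on a compact metric space $E$. There are $t_0,c_0>0$ and a probability measure $\mu$ such that
\[
c_0\,\mu\le\PP_y[Y_{t_0}\in\cdot\,]\le c_0^{-1}\mu\qquad\forall y\in E .
\]
\end{Assumption}

This covers the Cram\'er--Lundberg model ($E$ is a point) and irreducible finite Markov chains. It also covers diffusions $dY_t=b(Y_t)\,dt+\gamma(Y_t)\,dW_t$ with smooth coefficients and $\gamma>0$, on a circle or reflected in a compact interval. It does not cover the Ornstein--Uhlenbeck process.

\begin{Assumption}[Claims]\label{ass:Z}
Given $Y$, the claim times and sizes $(T_i,Z_i)_{i\ge1}$ form a Poisson random measure $m(dt,dz)$ with intensity $\nu(Y_t,dz)\,dt$, where
\[
\nu(y,dz)=\lambda(y)\,dF(z,y)=f(y,z)\,dz .
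\]
The function $f$ is continuous and strictly positive on $E\times(0,\infty)$, and $\sup_y\int(1+z^2)\,\nu(y,dz)<\infty$.
\end{Assumption}

No exponential moment is required. The gross premium rate is a continuous function $c:E\to[0,\infty)$, with maximum $\bar c$. The reinsurance premium for the retention $\alpha\in[0,\infty]$ is
\[
q(y,\alpha)\doteq(1+\theta)\int(z-\alpha)_+\,\nu(y,dz),\qquad\theta>0 .
\]
A \emph{strategy} is a $[0,\infty]$-valued process which is predictable for the usual filtration $\{\mathcal F_t\}$ of $(Y,m)$. Starting from the capital $x$ at time $t$, the wealth is
\begin{equation}\label{eq:X}
X^\alpha_s=x+\int_t^s\bigl[c(Y_u)-q(Y_u,\alpha_u)\bigr]du-\int_t^s\!\!\int(z\wedge\alpha_u)\,m(du,dz).
\end{equation}
It has no upward jumps and grows at rate at most $\bar c$. Moreover, for every strategy,
\begin{equation}\label{eq:dom}
\sup_{s\le S}|X^\alpha_s-X^\alpha_0|\le CS+\sum_{T_i\le S}Z_i .
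\end{equation}

We have two kinds of criteria in mind. Given a nonincreasing loss function $\ell:\R\to[0,\infty)$, that is, a utility $U=\mathrm{const}-\ell$, let
\begin{equation}\label{eq:terminal}
v(t,x,y)\doteq\inf_\alpha\E_{t,x,y}\bigl[\ell(X^\alpha_T)\bigr].
\end{equation}
For $T\in(0,\infty]$, the minimal ruin probability is
\begin{equation}\label{eq:psi}
\psi(T,x,y)\doteq\inf_\alpha\PP_{0,x,y}\bigl[X^\alpha_s<0\text{ for some finite }s\le T\bigr].
\end{equation}
The main theorem only uses the dynamic programming principle on a box
\[
B_\rho\doteq[0,\rho]\times[-\rho,\rho]
\]
of points $P=(t,x)$. The dynamics are invariant under translations of $(t,x)$, so the box may be placed anywhere.

\begin{Definition}\label{def:value}
Let $v:[0,\rho]\times\R\times E\to[0,\infty]$ be universally measurable and nonincreasing in $x$. For a starting point $(t,x,y)\in B_\rho\times E$ and a strategy $\alpha$, put
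\[
V_s\doteq v(s,X^\alpha_s,Y_s),\qquad\tau\doteq\rho\wedge\inf\{s\ge t:|X^\alpha_s|>\rho\}.
\]
We call $v$ a \emph{value function on $B_\rho$} if, for every starting point,
\begin{itemize}
\item[(V1)] $V_\varsigma\le\E[V_{\varsigma'}\mid\mathcal F_\varsigma]$ for all strategies and all stopping times $t\le\varsigma\le\varsigma'\le\tau$;
\item[(V2)] $v(t,x,y)=\inf_\alpha\E[V_\tau]$.
\end{itemize}
A strategy is \emph{$\delta$-optimal} if $\E[V_\tau]\le(1+\delta)\,v(t,x,y)$.
\end{Definition}

\begin{Remark}\label{rem:dpp}
The function \eqref{eq:terminal} is a value function on every box which ends before $T$. So is $\psi(T-t,x,y)$, if in addition the box lies in $\{x>0\}$. In both cases a strategy whose cost is at most $1+\delta$ times the minimal cost is $\delta$-optimal. See the Appendix.
\end{Remark}

The letter $C$ denotes constants which depend only on the model and on a compact range of risk aversions, unless we say otherwise.

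\section{HJB formulation}\label{sec:hjb}

The HJB equation is $\inf_\alpha\mathcal L^\alpha v=0$, where
\[
\mathcal L^\alpha v\doteq\partial_tv+\mathcal Gv+\bigl[c(y)-q(y,\alpha)\bigr]\partial_xv+\int\bigl[v(t,x-z\wedge\alpha,y)-v(t,x,y)\bigr]\nu(y,dz).
\]
As in \citet{BC}, we first look for solutions proportional to $e^{-\eta x}$. Define
\begin{equation}\label{eq:k}
\phi(u)\doteq\min_{0\le s\le u}\bigl\{e^s-1+(1+\theta)(u-s)\bigr\},\qquad
k_\eta(y)\doteq\int\phi(\eta z)\,\nu(y,dz)-\eta c(y).
\end{equation}
The minimum is attained at $s=u\wedge\log(1+\theta)$. Hence $e^{\eta x}\mathcal L^\alpha e^{-\eta x}\ge k_\eta$, with equality for $\alpha=\alpha_\eta$. The map $\eta\mapsto k_\eta\in C(E)$ is of class $\mathcal C^2$ on $(0,\infty)$, with derivatives
\begin{equation}\label{eq:kprime}
k_\eta'(y)=\int z\,e^{\eta(z\wedge\alpha_\eta)}\,\nu(y,dz)-c(y),\qquad
k_\eta''(y)=\int_0^{\alpha_\eta}z^2e^{\eta z}\,\nu(y,dz)>0 .
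\end{equation}

\begin{Lemma}\label{lem:spec}
For each $\eta>0$ there are a number $\Lambda(\eta)$ and a strictly positive function $h_\eta$ in the domain of $\mathcal G$ such that
\[
(\mathcal G+k_\eta)h_\eta=\Lambda(\eta)h_\eta,\qquad\mu(h_\eta)=1 .
\]
Both are $\mathcal C^2$ in $\eta$, the latter in the graph norm. The twisted Markov semigroup
\[
\varphi\mapsto e^{-\Lambda(\eta)t}\,h_\eta^{-1}\,e^{t(\mathcal G+k_\eta)}(h_\eta\varphi)
\]
converges to its invariant law $\pi_\eta$ exponentially fast in total variation, uniformly in $y$ and locally uniformly in $\eta$. Moreover $\Lambda'(\eta)=\pi_\eta(k'_\eta)$ and $\Lambda''(\eta)>0$.
\end{Lemma}
\begin{proof}
See the Appendix.
\end{proof}

Thus the HJB equation has the \emph{exponential solutions}
\[
e_\eta(t,x,y)\doteq h_\eta(y)\,e^{-A_\eta(t,x)},\qquad A_\eta(t,x)\doteq\eta x+\Lambda(\eta)t .
\]
For $u$ in the open interval $\Lambda'((0,\infty))$ we set $I(u)\doteq\max_{\eta>0}\{\eta u-\Lambda(\eta)\}$. This function is $\mathcal C^2$, and $I'$ is the inverse of $\Lambda'$. We write $X^\eta$ for the wealth under the constant retention $\alpha_\eta$.

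\begin{Lemma}\label{lem:Q}
The process $\mathcal Z_t\doteq e_\eta(t,X^\eta_t,Y_t)/e_\eta(0,X_0,Y_0)$ is a martingale. Let $\Q^\eta$ have density $\mathcal Z_t$ on $\mathcal F_t$. Under $\Q^\eta$ the following hold.
\begin{enumerate}
\item[(i)] $Y$ follows the twisted semigroup. Given $Y$, the measure $m$ is Poisson with intensity $e^{\eta(z\wedge\alpha_\eta)}\nu(Y_t,dz)\,dt$.
\item[(ii)] $X^\eta_t-X_0+\Lambda'(\eta)t$ has second moment at most $Ct$.
\item[(iii)] For any strategy $\alpha$, the difference $D_t\doteq X^\eta_t-X^\alpha_t$ is the sum of the nondecreasing process
\begin{equation}\label{eq:drift}
\int_0^t\!\!\int(z-\alpha_s)_+\bigl(1+\theta-e^{\eta(z\wedge\alpha_\eta)}\bigr)\nu(Y_s,dz)\,ds
\end{equation}
and of a martingale with variance at most $Ct$. The latter has mean zero given the whole path of $Y$.
\end{enumerate}
\end{Lemma}
\begin{proof}
$\mathcal Z_t$ is the product of the martingale $e^{\int_0^tk_\eta(Y_s)ds-\Lambda(\eta)t}h_\eta(Y_t)/h_\eta(Y_0)$ and of the density which, given $Y$, multiplies the intensity of $m$ by $e^{\eta(z\wedge\alpha_\eta)}$. This proves the first claim and (i).

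Now compensate $m$ in \eqref{eq:X} under $\Q^\eta$. By \eqref{eq:kprime}, $X^\alpha_t-X_0$ equals $-\int_0^tk'_\eta(Y_s)\,ds$, minus \eqref{eq:drift}, minus the compensated integral of $z\wedge\alpha_s$. The integrand in \eqref{eq:drift} is nonnegative, and vanishes for $\alpha_s=\alpha_\eta$. This gives (iii). It also gives (ii), because $\int_0^t(k'_\eta(Y_s)-\Lambda'(\eta))\,ds$ has second moment at most $Ct$ by Lemma~\ref{lem:spec}.
\end{proof}

On a bounded time interval $\log\mathcal Z$ is tight under both measures, uniformly in $y$. Convergence in probability therefore has the same meaning under $\PP$ and $\Q^\eta$, even when the initial state varies.

The next two propositions are the basic estimates. The first one bounds what any strategy can achieve.

\begin{Proposition}\label{prop:lower}
Let $J\subset(0,\infty)$ be a compact interval. For all large $s$, all $u\in\Lambda'(J)$, all $y\in E$ and all strategies,
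\[
\PP\bigl[X^\alpha_s-X_0\le-us-\sqrt s\,\bigr]\ge\exp\bigl(-sI(u)-C\sqrt s\bigr).
\]
\end{Proposition}
\begin{proof}
Let $\zeta$ range over a compact neighbourhood of $J$. By Lemma~\ref{lem:Q} and Chebyshev's inequality, there is $K$ such that the event
\[
X^\alpha_s-X_0\le-\Lambda'(\zeta)s+K\sqrt s,\qquad X^\zeta_s-X_0\ge-\Lambda'(\zeta)s-K\sqrt s
\]
has $\Q^\zeta$-probability at least $1/2$. On it, $1/\mathcal Z_s\ge\exp(-sI(\Lambda'(\zeta))-C\sqrt s)$. Choose $\zeta$ with $\Lambda'(\zeta)=u+(K+1)/\sqrt s$.
\end{proof}

The second one constructs good strategies. For $P\in\R^2$ put
\[
\sigma_J(P)\doteq\max_{\zeta\in J}A_\zeta(P),\qquad\text{so that}\quad\sigma_J(-s,us)=sI(u)\quad\text{for }u\in\Lambda'(J),\ s\ge0 .
\]
The function $\sigma_J$ is sublinear. On $\{t\le-s\}$ its gradient is Lipschitz with constant $C/s$, and its differential at $(-s,us)$ is $A_{I'(u)}$. We call $H:\R^2\to\R$ \emph{$J$-admissible} if $H(P')-H(P)\le\sigma_J(P'-P)$ for all $P,P'$. The functions $A_\zeta$ with $\zeta\in J$ and the translates of $\sigma_J$ are $J$-admissible. The class is stable under addition of constants, real-valued infima and mollification.

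\begin{Proposition}\label{prop:upper}
Let $H$ be $J$-admissible and $s\ge1$. From any point $(0,x,y)$ there is a strategy, bounded by $\alpha_{\min J}$, such that
\[
\E\bigl[e^{-H(\varsigma,X_\varsigma)}\bigr]\le\exp\bigl(-H(0,x)+C\sqrt s\bigr)\qquad\text{for every stopping time }\varsigma\le s .
\]
\end{Proposition}
\begin{proof}
Let $\tilde H$ be a mollification of $H$ at scale $\sqrt s$. Then $|\tilde H-H|\le C\sqrt s$ and $|D^2\tilde H|\le C/\sqrt s$. By admissibility, $\nabla\tilde H$ lies in the convex hull of the curve $\{(\Lambda(\zeta),\zeta):\zeta\in J\}$. Since $\Lambda$ is convex, the function $\zeta(t,x)\doteq\partial_x\tilde H(t,x)$ satisfies $\zeta\in J$ and $\partial_t\tilde H\ge\Lambda(\zeta)$.

Use the retention $\alpha_{\zeta(t,X_{t-})}$. It is Lipschitz in the wealth and $q$ is Lipschitz in $\alpha$, so \eqref{eq:X} has a unique solution. Let $\Phi\doteq h_{\zeta(t,x)}(y)e^{-\tilde H(t,x)}$. Up to errors $O(s^{-1/2})$ we have
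\[
\frac{\partial_t\Phi}{\Phi}=-\partial_t\tilde H,\qquad\frac{\partial_x\Phi}{\Phi}=-\zeta,\qquad\frac{\Phi(t,x-z,y)}{\Phi(t,x,y)}=e^{\zeta z}\quad(0\le z\le\alpha_{\min J}).
\]
Therefore
\[
\frac{\mathcal L^{\alpha_\zeta}\Phi}{\Phi}=-\partial_t\tilde H+\frac{\mathcal Gh_\zeta}{h_\zeta}+k_\zeta+O(s^{-1/2})\le Cs^{-1/2}.
\]
By Dynkin's formula, $e^{-Ct/\sqrt s}\Phi(t,X_t,Y_t)$ is a nonnegative supermartingale. The claim follows by optional stopping.
\end{proof}

\section{Optimal reinsurance strategy}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{ass:Y} and~\ref{ass:Z} hold. Fix a compact set $J_0\subset(0,\infty)$ and $\eps,L>0$. There are $\delta,\rho_0>0$ with the following property. Let $\eta\in J_0$ and $\rho\ge\rho_0$, and let $v$ be a value function on $B_\rho$ such that, for some constant $b$,
\begin{equation}\label{eq:flat}
\bigl|\log v(t,x,y)+\eta x+\Lambda(\eta)t-b\bigr|\le\delta\rho\qquad\text{on }B_\rho\times E .
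\end{equation}
Then:
\begin{enumerate}
\item[(i)] the oscillation of $\log(v/e_\eta)$ on $B_L\times E$ is at most $\eps$;
\item[(ii)] every $\delta$-optimal strategy from a point $(0,0,y)$ satisfies
\[
\E\int_0^L\Bigl(\Bigl|\alpha_t-\frac{\log(1+\theta)}{\eta}\Bigr|\wedge1\Bigr)dt\le\eps .
\]
\end{enumerate}
\end{Theorem}

The hypothesis allows $v$ and $e_\eta$ to differ by a factor which is exponentially large in $\rho$. Neither continuity nor convexity of $v$ is assumed.

We argue along sequences. If the theorem failed, there would be counterexamples $v_n$ with $\rho_n\to\infty$, $\delta_n\to0$ and $\eta_n\to\eta$. After enlarging $\delta_n$, they satisfy \eqref{eq:flat} with $\eta$ in place of $\eta_n$. It is therefore enough to fix $\eta$, take any such sequence, and show that the quantities in (i) and (ii) tend to zero. We put
\[
J\doteq[\eta/2,2\eta],\qquad a\doteq\Lambda'(\eta),\qquad\Q\doteq\Q^\eta,\qquad w_n\doteq v_n/e_\eta .
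\]
The index $n$ is taken large and is often omitted. Constants do not depend on it.

\subsection{From the large scale to the unit scale}

Let
\[
\Wl(P)\doteq-\log\sup_yv(P,y),\qquad\Wu(P)\doteq-\log\inf_yv(P,y).
\]
Fix $\kappa>0$ with $\kappa(1+\bar c)<1$ and $\kappa(\eta+2|\Lambda(\eta)|)<\eta/2$, and let $B'\doteq B_{\kappa\rho_n}$. A path which starts in $B'$ cannot reach the level $\rho_n$ by time $\kappa\rho_n$. If it falls to $-\rho_n$ or below, \eqref{eq:flat} and monotonicity apply. Hence
\begin{equation}\label{eq:exit}
V_\tau\ge\sup_{B'\times E}v\qquad\text{on }\{\tau\le\kappa\rho_n\}.
\end{equation}

\begin{Lemma}\label{lem:HL}
Let $s$ be large and $u\in\Lambda'(J)$. If $(t,x)\in B'$ and $(t+s,x-us)+B_{\sqrt s}\subset B'$, then
\[
\Wu(t,x)\le\Wl(t+s,x-us)+sI(u)+C\sqrt s .
\]
\end{Lemma}
\begin{proof}
Put $(t',x')\doteq(t+s,x-us)$, $C_0\doteq t_0(\bar c+\sup_yq(y,0))$ and
\[
\bar v\doteq\int v(t'+t_0,x'-C_0,y)\,\mu(dy).
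\]
Applying (V1) to full reinsurance, we get $v(t',x',y)\le\bar v/c_0$ for all $y$. From $(t',x'-\sqrt s,y)$, every path either leaves the large box or lies below $x'-C_0$ at time $t'+t_0$. So (V1), (V2) and \eqref{eq:exit} give
\[
v(t',x'-\sqrt s,y)\ge c_0\bar v\ge c_0^2\,e^{-\Wl(t',x')}\qquad\forall y\in E .
\]
Now start from $(t,x,y)$ with any strategy. On the event $\{X_{t'}\le x'-\sqrt s\}$ we have $V_{t'\wedge\tau}\ge c_0^2e^{-\Wl(t',x')}$, again by \eqref{eq:exit}. We conclude by Proposition~\ref{prop:lower}.
\end{proof}

The next lemma produces an approximate supergradient at one scale.

\begin{Lemma}\label{lem:scale}
There are constants $K\ge1$, $\eps_0\in(0,1]$ and $s_*$ with the following property. Let $s\ge s_*$ and $P+B_{2Ks}\subset B'$. Suppose that the oscillation of $\log w$ on $(P+B_{2Ks})\times E$ is at most $\eps's$, where $\eps'\le\eps_0$. Then there is $p\in J$ with $|p-\eta|^2\le C(\eps'+s^{-1/2})$ and
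\begin{equation}\label{eq:super}
\Wu(P')\le\Wl(P)+A_p(P'-P)+C\sqrt s\qquad\text{for }P'\in B',\ |P'-P|\le s^{3/4}.
\end{equation}
\end{Lemma}
\begin{proof}
Translate $P$ to the origin and normalize $v$ so that $\Wl(0)=0$. Then $|\Wl-A_\eta|\le\eps's+C$ on $B_{2Ks}$. Take $K>\bar c+|a|+1$ with $\eta K\ge3+|\Lambda(2\eta)-\Lambda(\eta)|$, and define the $J$-admissible functions
\[
H_1\doteq\inf_{|x'|\le2Ks}\bigl\{\Wl(s,x')+\sigma_J\bigl(\,\cdot-(s,x')\bigr)\bigr\},\qquad H\doteq\min\{H_1,\;s+A_{2\eta}\}.
\]
Use the strategy of Proposition~\ref{prop:upper} until $\varsigma\doteq s\wedge\inf\{t:X_t<-Ks\}$. Its jumps are bounded, so the path stays in $B_{2Ks}$. If $\varsigma=s$, then $H\le H_1\le\Wl$ at the point $(\varsigma,X_\varsigma)$. If $\varsigma<s$, then at that point
\[
H\le s+A_{2\eta}\le A_\eta-2s\le\Wl .
\]
By (V1) and Proposition~\ref{prop:upper}, $0=\Wl(0)\ge H(0)-C\sqrt s$. For large $s$ this forces $H_1(0)\le C\sqrt s$. Hence there is $x'=-us$ with
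\begin{equation}\label{eq:foot}
\Wl(s,x')+\sigma_J(-s,us)\le C\sqrt s .
\end{equation}
Since $\Wl(s,x')\ge A_\eta(s,x')-\eps's-C$, we obtain
\[
\sigma_J(-1,u)-\bigl(\eta u-\Lambda(\eta)\bigr)\le\eps'+Cs^{-1/2}.
\]
The left side is convex in $u$, and comparable to $(u-a)^2$ near $a$. For small $\eps_0$ and large $s_*$ it follows that $|u-a|^2\le C(\eps'+s^{-1/2})$. In particular $|u-a|\le1$, and $u$ stays away from the ends of $\Lambda'(J)$.

Put $p\doteq I'(u)$. We apply Lemma~\ref{lem:HL} between $P'$ and $(s,x')$, and then expand $\sigma_J$ at $(-s,us)$:
\begin{align*}
\Wu(P')&\le\Wl(s,x')+\sigma_J\bigl(P'-(s,x')\bigr)+C\sqrt s\\
&\le\Wl(s,x')+\sigma_J(-s,us)+A_p(P')+C|P'|^2/s+C\sqrt s .
\end{align*}
Together with \eqref{eq:foot}, this is \eqref{eq:super}.
\end{proof}

The bound on $|p-\eta|$ loses a square root, so it cannot be iterated. We use it only at the largest scale. At the other scales we compare consecutive supergradients, and the losses are summable.

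\begin{Proposition}\label{prop:growth}
There is a constant $C$ such that, for every $L$ and all large $n$,
\begin{equation}\label{eq:growth}
\bigl|\log w_n(P,y)-\log w_n(P',y')\bigr|\le C\bigl(1+|P-P'|^{2/3}\bigr)\qquad\forall P,P'\in B_L,\ y,y'\in E .
\end{equation}
\end{Proposition}
\begin{proof}
Let $s_j\doteq2^{-j}\kappa\rho_n/(20K)$. Let $B^j$ be the box of size $\kappa\rho_n-3K(s_0+\dots+s_j)$, which is at least $\kappa\rho_n/2$. We claim that there are constants $C_1,s_{**}$ and numbers $\delta'_n\to0$ such that, as long as $s_j\ge s_{**}$, each $P\in B^j$ has a number $p_j(P)\in J$ which satisfies \eqref{eq:super} with $s=s_j$, and
\begin{equation}\label{eq:pj}
|p_j(P)-\eta|\le\delta_n'+C_1s_j^{-1/4}.
\end{equation}
For $j=0$ this follows from \eqref{eq:flat} and Lemma~\ref{lem:scale}.

Suppose that it holds for $j$. Cut the segment between two points $P,P'\in B^j$ into at most $1+|P-P'|s_j^{-3/4}$ pieces of length at most $s_j^{3/4}$. Applying \eqref{eq:super} to each piece in both directions, we get
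\begin{equation}\label{eq:chain}
\bigl|\log w(P,y)-\log w(P',y')\bigr|\le C\bigl(\delta'_n+(1+C_1)s_j^{-1/4}\bigr)|P-P'|+C\sqrt{s_j}.
\end{equation}
Let $P\in B^{j+1}$, so that $P+B_{2Ks_{j+1}}\subset B^j$. If $s_{**}$ is large in terms of $C_1$, then \eqref{eq:chain} gives the hypothesis of Lemma~\ref{lem:scale} at scale $s_{j+1}$, with $\eps'=\eps_0$. Let $p_{j+1}(P)$ be the resulting number.

Put $d\doteq s_{j+1}^{3/4}$ and $P^\pm\doteq P\pm(0,d)\in B^j$. By \eqref{eq:super} at the two scales,
\[
\Wu(P^\pm)\le\Wl(P)\pm p_{j+1}(P)\,d+C\sqrt{s_{j+1}},\qquad
\Wu(P)\le\Wl(P^\pm)\mp p_j(P^\pm)\,d+C\sqrt{s_j}.
\]
Adding these inequalities and using $\Wl\le\Wu$, we find
\[
p_j(P^+)-C_2s_{j+1}^{-1/4}\le p_{j+1}(P)\le p_j(P^-)+C_2s_{j+1}^{-1/4},
\]
where $C_2$ does not depend on $C_1$. With $C_1\doteq C_2/(1-2^{-1/4})$ this gives \eqref{eq:pj} for $j+1$, and the claim is proved.

Finally, for $P,P'\in B_L$ we use \eqref{eq:chain} with $s_j$ comparable to $\max\{s_{**},|P-P'|^{4/3}\}$ and with $\delta'_nL\le1$.
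\end{proof}

\subsection{Dependence on the wealth}

\begin{Proposition}\label{prop:ratio}
For every $L$, we have $w_n(t,x',y)/w_n(t,x,y)\to1$ uniformly over $(t,x),(t,x')\in B_L$ and $y\in E$.
\end{Proposition}
\begin{proof}
For $d\in\R$ let
\[
\Gamma_n^d(t,x,y)\doteq\frac{w_n(t,x+d,y)}{w_n(t,x,y)},\qquad M(d)\doteq\sup_L\,\limsup_{n\to\infty}\,\sup_{B_L\times E}\Gamma^d_n .
\]
By \eqref{eq:growth}, $0<M(d)<\infty$. Since $v_n$ is monotone, $e^{-\eta d}\Gamma^d_n$ and $e^{-\eta d}M(d)$ are nonincreasing in $d$.

It suffices to prove that $M(d)=1$ at each continuity point with $0<|d|<\alpha_\eta/8$. Indeed, monotonicity then gives $M=1$ near the origin, and composing shifts gives $M\le1$ on $\R$. Using both $d$ and $-d$, we get $\Gamma_n^d\to1$ uniformly on each $B_L\times E$. Monotonicity makes this locally uniform in $d$.

Fix such a $d$, write $M=M(d)$ and $\Gamma=\Gamma^d_n$, and fix a horizon $S\ge1$.

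\smallskip\noindent\emph{Step 1: a point where the ratio is almost maximal.}
For $j\ge1$ choose $L_j\ge j+S$ with $S\sup_yq(y,2L_j)\le1/j$. For infinitely many $n$, some point of a fixed bounded box satisfies $\Gamma_n^{d+1/j}\ge M(d+1/j)-1/j$. Pick such an $n=n_j$ so large that \eqref{eq:growth} and $\Gamma\le M+1/j$ hold on the box of size $4L_j$ attached to that point.

We translate this point to $(0,0,y_n)$, normalize $w(0,0,y_n)=1$ and relabel. We then have $\eps_n\downarrow0$ and $L_n\to\infty$ such that \eqref{eq:growth} holds on $B_{4L_n}$ and
\begin{equation}\label{eq:choice}
\Gamma_n^{d+\eps_n}(0,0,y_n)\ge M-o(1),\qquad\sup_{B_{4L_n}\times E}\Gamma\le M+o(1),\qquad S\sup_yq(y,2L_n)\le\eps_n .
\end{equation}

Put $v_0\doteq v(0,0,y_n)$. Let $\alpha$ be $\eps_n$-optimal from $(0,0,y_n)$, with wealth $X$, and let $\vartheta\doteq S\wedge\inf\{t:X_t<-L_n\}$. By \eqref{eq:dom}, the probability that $X$ falls below $-L_n$ by time $S$ tends to zero.

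Let $\tilde X$ be defined like $X$, with the same premia but with each retained claim capped at $2L_n$. Then $\tilde X=X$ before $\vartheta$. On $[0,\vartheta]$ we have
\[
-3L_n\le\tilde X\le\bar cS,\qquad X\le\tilde X\le X^{\alpha\wedge2L_n}+\eps_n .
\]

\smallskip\noindent\emph{Step 2: the ratio remains almost maximal.}
Let $\varsigma\le\vartheta$ be a stopping time and $\tilde V_\varsigma\doteq v(\varsigma,\tilde X_\varsigma,Y_\varsigma)\le V_\varsigma$. Apply (V1) to the strategy $\alpha\wedge2L_n$, started from the capital $d+\eps_n$. This gives $v(0,d+\eps_n,y_n)\le\E[v(\varsigma,\tilde X_\varsigma+d,Y_\varsigma)]$, and therefore
\[
(M-o(1))\,v_0\le\E\bigl[\Gamma(\varsigma,\tilde X_\varsigma,Y_\varsigma)\,\tilde V_\varsigma\bigr].
\]
On the other hand, $\E[\tilde V_\varsigma]\le(1+\eps_n)v_0$ and $\Gamma\le M+o(1)$. By \eqref{eq:growth} and monotonicity, $\tilde V_\varsigma/v_0$ is bounded below by a positive constant which depends on $S$. Hence
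\begin{equation}\label{eq:stay}
\Gamma(\varsigma,\tilde X_\varsigma,Y_\varsigma)\to M\qquad\text{in probability.}
\end{equation}

\smallskip\noindent\emph{Step 3: an entropy bound.}
With $D=X^\eta-X$, let
\[
N_t\doteq\frac{V_t}{v_0\mathcal Z_t}=w(t,X_t,Y_t)\,e^{\eta D_t},
\]
and let $\bar N$ be the c\`adl\`ag martingale $\E^\Q[N_\vartheta\mid\mathcal F_t]$. For every stopping time $\varsigma\le\vartheta$, (V1) gives $N_\varsigma\le\bar N_\varsigma$ and $1\le\E^\Q[N_\varsigma]\le\bar N_0\le1+\eps_n$. Since $1/N_\varsigma$ is tight,
\begin{equation}\label{eq:NN}
\bar N_\varsigma/N_\varsigma\to1\qquad\text{in probability.}
\end{equation}

By monotonicity, $N_\vartheta\ge w(\vartheta,\tilde X_\vartheta,Y_\vartheta)\exp(\eta(X^\eta_\vartheta-\tilde X_\vartheta))$. Moreover $\E^\Q[\tilde X_\vartheta-X_\vartheta]\le\eps_n$ by \eqref{eq:choice}, and $\E^\Q|\tilde X_\vartheta|\le CS$. So \eqref{eq:growth} gives
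\[
\E^\Q[\log\bar N_\vartheta]\ge\eta\,\E^\Q[D_\vartheta]-CS^{2/3},
\]
with $C$ independent of $S$.

Let $\chi(u)\doteq u-1-\log u\ge0$. By It\^o's formula, $\log(\bar N_0/\bar N)$ is the sum of a local martingale, a continuous nondecreasing process and $\sum\chi(\bar N_t/\bar N_{t-})$. We localize and use that $-\log\bar N$ is a submartingale. The expectation of the last sum is then at most $\log\bar N_0-\E^\Q[\log\bar N_\vartheta]$. Therefore
\begin{equation}\label{eq:entropy}
\eta\,\E^\Q[D_\vartheta]+\E^\Q\sum_{T_i\le\vartheta}\chi\Bigl(\frac{\bar N_{T_i}}{\bar N_{T_i-}}\Bigr)\le CS^{2/3}.
\end{equation}
Both terms on the left are nonnegative.

\smallskip\noindent\emph{Step 4: conclusion.}
Let $Z_*\doteq(\alpha_\eta/4,\alpha_\eta/2)$, and let $\mathsf m$ be the measure $dt\,d\Q\,dz$ on $\{t\le\vartheta\}\times Z_*$. On $Z_*$ the density of the claims intensity is bounded below. By the compensation formula, the $\mathsf m$-measure of a predictable set is at most $C$ times the expected number of claims which fall in it. The same holds for sets in the universal completion of the predictable $\sigma$-field. Define
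\[
\Xi(t,z)\doteq\frac{w(t,X_{t-}-z,Y_{t-})\,e^{\eta D_{t-}}}{\bar N_{t-}},\qquad\text{so that}\quad\frac{\Xi(t,z-d)}{\Xi(t,z)}=\Gamma(t,X_{t-}-z,Y_{t-}).
\]
Fix $\gamma>0$. We estimate three sets. Note that the number of claims in $[0,S]$ is uniformly integrable, and that $Y$ does not jump at the claim times.
\begin{itemize}
\item When $\alpha_t<\alpha_\eta/2$, the inner integral in \eqref{eq:drift} is bounded below by a positive constant. By \eqref{eq:entropy},
\[
\mathsf m\{\alpha_t<\alpha_\eta/2\}\le CS^{2/3}.
\]
\item At a claim with $Z_i\in Z_*$ and $\alpha_{T_i}\ge\alpha_\eta/2$, the process $D$ does not jump, so $\Xi(T_i,Z_i)=N_{T_i}/\bar N_{T_i-}$. By \eqref{eq:entropy}, and \eqref{eq:NN} at the times $T_i\wedge\vartheta$,
\[
\mathsf m\{\alpha_t\ge\alpha_\eta/2,\ |\log\Xi(t,z)|>\gamma\}\le C_\gamma S^{2/3}+o(1).
\]
\item By \eqref{eq:stay} at the same times,
\[
\mathsf m\{\alpha_t\ge\alpha_\eta/2,\ |\log\Gamma(t,X_{t-}-z,Y_{t-})-\log M|>\gamma\}=o(1).
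\]
\end{itemize}
The set where both $z$ and $z-d$ lie in $Z_*$ has measure at least $S\alpha_\eta/8-o(1)$. Take $S$ large in terms of $\gamma$, and then $n$ large. This set then contains a point at which
\[
|\log\Xi(t,z)|\le\gamma,\qquad|\log\Xi(t,z-d)|\le\gamma,\qquad\Bigl|\log\frac{\Xi(t,z-d)}{\Xi(t,z)}-\log M\Bigr|\le\gamma .
\]
So $|\log M|\le3\gamma$. Since $\gamma$ is arbitrary, $M=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We return to the original sequence. Put $\omega_n(t,y)\doteq w_n(t,0,y)$ and normalize $\sup_y\omega_n(0,y)=1$. By \eqref{eq:growth}, $\log\omega_n$ is bounded on bounded time intervals.

Fix $S$ and arbitrary starting points $(t_n,0,y_n)$ with $t_n\le S$. Let $L_n\to\infty$ so slowly that \eqref{eq:growth} holds on $B_{2L_n}$, and let $\vartheta\doteq S\wedge\inf\{t:X_t<-L_n\}$.

For the constant retention $\alpha_\eta$, (V1) gives $\omega_n(t_n,y_n)\le\E^\Q[w_n(\vartheta,X^\eta_\vartheta,Y_\vartheta)]$. The integrand is uniformly integrable, by \eqref{eq:growth} and because the jumps are bounded. Proposition~\ref{prop:ratio} yields
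\begin{equation}\label{eq:up}
\omega_n(t_n,y_n)\le\E^\Q[\omega_n(S,Y_S)]+o(1).
\end{equation}

Now take any $o(1)$-optimal strategies. Then $\E^\Q[w_n(\vartheta,X_\vartheta,Y_\vartheta)e^{\eta D_\vartheta}]\le\omega_n(t_n,y_n)+o(1)$. The integrand is nonnegative. By \eqref{eq:dom} and Proposition~\ref{prop:ratio}, it differs from $\omega_n(S,Y_S)e^{\eta D_S}$ by a term which tends to zero in probability. With $\chi_1(u)\doteq(e^u-1-u)\wedge1$ we have
\[
\omega_n(S,Y_S)\,e^{\eta D_S}\ge\omega_n(S,Y_S)\bigl(1+\eta D_S+\chi_1(\eta D_S)\bigr),
\]
and the right side is bounded in $L^2$. By Lemma~\ref{lem:Q}(iii), $\E^\Q[\omega_n(S,Y_S)D_S]\ge0$. Hence
\begin{equation}\label{eq:down}
\omega_n(t_n,y_n)\ge\E^\Q[\omega_n(S,Y_S)]+\E^\Q\bigl[\omega_n(S,Y_S)\chi_1(\eta D_S)\bigr]-o(1).
\end{equation}
Comparing \eqref{eq:up} and \eqref{eq:down}, we see that \eqref{eq:up} is an equality and that $D_S\to0$ in probability.

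By \eqref{eq:growth}, $\sup_y\omega_n(S,y)\le C\inf_y\omega_n(S,y)$, with $C$ independent of $S$. So Lemma~\ref{lem:spec} gives a constant $\gamma_0>0$ such that, for $S>L$,
\[
\limsup_{n\to\infty}\ \sup_{t\le L,\,y\in E}\Bigl|\frac{\omega_n(t,y)}{\pi_\eta(\omega_n(S,\cdot))}-1\Bigr|\le Ce^{-\gamma_0(S-L)} .
\]
Letting $S\to\infty$ and using Proposition~\ref{prop:ratio}, we obtain (i).

For (ii) take $t_n=0$ and $S=L$. The $\Q$-submartingale $D$ starts at zero, and $D_L\to0$ in $L^1$. By Doob's inequality, $\sup_{t\le L}|D_t|\to0$ in probability. Consequently
\[
\E^\Q\sum_{T_i\le L}\bigl(|Z_i\wedge\alpha_{T_i}-Z_i\wedge\alpha_\eta|\wedge1\bigr)\to0 .
\]
The claims larger than $\alpha_\eta+1$ have an intensity which is bounded below. The compensation formula therefore gives $\E^\Q\int_0^L(|\alpha_t-\alpha_\eta|\wedge1)\,dt\to0$. The integral is bounded, so the same holds under $\PP$. \qed

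\section{General utility functions}\label{sec:utility}

Fix an interval $J=[\eta_1,\eta_2]\subset(0,\infty)$ and $K_0\ge0$. We consider \eqref{eq:terminal} for a nonincreasing loss function such that
\begin{equation}\label{eq:class}
|\log\ell+g|\le K_0\qquad\text{for some Lipschitz function $g$ with $g'\in J$ a.e.}
\end{equation}
Every $\mathcal C^2$ utility with $U'>0$ and $-U''/U'\in J$ is of this kind. Indeed, $\ell(x)\doteq\int_x^\infty U'$ is finite and $U'/\ell\in J$, so we may take $g=-\log\ell$. The class also contains nonconcave and discontinuous utilities. Define
\begin{equation}\label{eq:LO}
H_T(x)\doteq\min_{u\in\Lambda'(J)}\bigl\{g(x-uT)+TI(u)\bigr\},\qquad\eta_T(x)\doteq I'(u_T(x)),
\end{equation}
where $u_T(x)$ is the smallest minimizer. This is the Lax--Oleinik formula for the entropy solution of \eqref{eq:claw} with initial condition $g'$ \citep{Lax}. The proofs use only the formula itself.

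\begin{Theorem}\label{thm:utility}
Let Assumptions~\ref{ass:Y} and~\ref{ass:Z} hold, and fix $\eps,L>0$. There are $\delta,T_1,C_1>0$, depending only on the model and on $J,K_0,\eps,L$, such that the following hold for every $\ell$ as in \eqref{eq:class} and every $T\ge T_1$.
\begin{enumerate}
\item[(i)] $|\log v(0,x,y)+H_T(x)|\le C_1\sqrt T$ for all $x$ and $y$.
\item[(ii)] There is a set $\mathcal N_T\subset\R$, which meets every interval of length $T$ in Lebesgue measure at most $C_1\sqrt T$, with the following property. For $x\notin\mathcal N_T$, both conclusions of Theorem~\ref{thm:main} hold at $(0,x)$ with $\eta=\eta_T(x)$. In particular, if $\E[\ell(X^\alpha_T)]\le(1+\delta)v(0,x,y)$, then
\[
\E\int_0^L\Bigl(\Bigl|\alpha_t-\frac{\log(1+\theta)}{\eta_T(x)}\Bigr|\wedge1\Bigr)dt\le\eps .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Constants may now depend on $K_0$. Let $H(t,x)\doteq\inf_{x'}\{g(x')+\sigma_J(t-T,x-x')\}$. Since $g'\in J$, we have $H(T,\cdot)=g$, so $H$ is finite and $J$-admissible. For the same reason, when $t<T$ the infimum may be restricted to $(x-x')/(T-t)\in\Lambda'(J)$. Thus $H(t,x)=H_{T-t}(x)$. Proposition~\ref{prop:upper} bounds $v$ from above. Proposition~\ref{prop:lower}, applied with a minimizing $u$, bounds it from below. We get
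\begin{equation}\label{eq:HLerr}
|\log v(t,x,y)+H(t,x)|\le C\sqrt T\qquad\text{for }0\le t\le T/2,
\end{equation}
which contains (i).

Let $\eta=\eta_T(x)$. Keeping the point $x'=x-u_T(x)T$ in the infimum and expanding $\sigma_J$, we find
\begin{equation}\label{eq:semi}
H(t,x+d)\le H(0,x)+A_\eta(t,d)+C(t^2+d^2)/T\qquad\text{for }0\le t\le T/2,\ d\in\R .
\end{equation}
Take $t=0$. It follows that $\eta_T=H_T'$ almost everywhere. Exchanging $x$ and $x+d$ shows that $\eta_T(x)-2Cx/T$ is nonincreasing. As $\eta_T$ takes values in $J$, its total variation on any interval of length $3T$ is bounded by a constant.

Let $C_2\doteq1+\max_J|\Lambda'|$. For $\rho\le T/(2C_2)$, let $\Omega(x)$ be the variation of $\eta_T$ on $[x-C_2\rho,x+C_2\rho]$. With $a=\Lambda'(\eta)$ and $(t,d)\in B_\rho$, admissibility gives
\[
H(t,x+d)\ge H(0,x+d+at)-tI(a)\ge H(0,x)+A_\eta(t,d)-C_2\rho\,\Omega(x).
\]
Combine this with \eqref{eq:HLerr} and \eqref{eq:semi}. On the box $(0,x)+B_\rho$, the left side of \eqref{eq:flat}, for a suitable $b$, is at most
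\[
C\sqrt T+C\rho^2/T+C_2\rho\,\Omega(x).
\]
Let $\delta$ be given by Theorem~\ref{thm:main}. Take $\rho\doteq3C\sqrt T/\delta$ and $\mathcal N_T\doteq\{\Omega>\delta/(3C_2)\}$. For large $T$, \eqref{eq:flat} holds at every $x\notin\mathcal N_T$. By Fubini's theorem, the integral of $\Omega$ over an interval of length $T$ is at most $C\rho$. Markov's inequality gives the bound on $\mathcal N_T$.
\end{proof}

We call a family of strategies \emph{asymptotically optimal} if the ratio of their cost to the minimal cost tends to one. This includes optimal strategies whenever they exist. We say that the family \emph{converges to $\alpha_\eta$} if $\E\int_0^L(|\alpha_t-\alpha_\eta|\wedge1)\,dt\to0$ for every $L$.

\begin{Corollary}\label{cor:riemann}
Let $\ell$ satisfy \eqref{eq:class} and $-x^{-1}\log\ell(x)\to\eta_\pm$ as $x\to\pm\infty$. Let $T\to\infty$, with initial capitals $x_T$ such that $x_T/T\to a\in\R$. A fixed capital corresponds to $a=0$. Put
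\[
\eta^*\doteq
\begin{cases}
\displaystyle\operatorname*{arg\,min}_{\zeta\in[\eta_-,\eta_+]}\{\Lambda(\zeta)-a\zeta\}&\text{if }\eta_-\le\eta_+,\\[3mm]
\displaystyle\operatorname*{arg\,max}_{\zeta\in\{\eta_-,\eta_+\}}\{\Lambda(\zeta)-a\zeta\}&\text{if }\eta_->\eta_+,
\end{cases}
\]
and in the second case assume that there is no tie. Then every asymptotically optimal family converges to $\log(1+\theta)/\eta^*$.
\end{Corollary}
\begin{proof}
The functions $g(Tx)/T$ converge locally uniformly. The limit is $\max_{\zeta\in[\eta_-,\eta_+]}\zeta x$ in the first case and $\min_{\zeta\in\{\eta_-,\eta_+\}}\zeta x$ in the second. Insert it in \eqref{eq:LO} and exchange the two optimizations, by the minimax theorem in the first case. Since $\min_u\{I(u)-\zeta u\}=-\Lambda(\zeta)$, the functions $H(Tt,Tx)/T$ converge locally uniformly on $\{t<1\}$ to the maximum, respectively the minimum, of $\zeta x-(1-t)\Lambda(\zeta)$ over the same set of $\zeta$.

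At $(0,a)$ the unique optimizer is $\eta^*$, so the limit is differentiable there, with differential $A_{\eta^*}$. Let $\delta>0$. By \eqref{eq:HLerr}, condition \eqref{eq:flat} holds with $\eta=\eta^*$ on $(0,x_T)+B_{\kappa T}$ if $\kappa$ is small and $T$ is large. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{Example}\label{ex}
Take the Cram\'er--Lundberg model, where $\Lambda(\eta)=k_\eta$, and a fixed initial capital.

(a) Let $U(x)=-e^{-\eta_-x}-e^{-\eta_+x}$ with $\eta_->\eta_+$, so that the risk aversion is decreasing. The limiting retention is the lower one, $\alpha_{\eta_-}$, if
\[
\int\bigl[\phi(\eta_-z)-\phi(\eta_+z)\bigr]\nu(dz)>(\eta_--\eta_+)\,c .
\]
It is the higher one, $\alpha_{\eta_+}$, under the reverse strict inequality. The integrand is increasing, so larger claims push the insurer towards more protection.

(b) Suppose that $\Lambda$ attains its minimum in $(\eta_-,\eta_+)$. By \eqref{eq:kprime}, the limiting retention is the solution $\alpha$ of
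\[
\lambda\int z\,(1+\theta)^{\min\{z/\alpha,\,1\}}\,dF(z)=c .
\]
This equation involves the claim size distribution and the premia, but not the utility.
\end{Example}

\begin{Remark}
The exceptional set in Theorem~\ref{thm:utility} cannot be dropped. In Example~\ref{ex}(a), $\eta_T$ has a jump whose size tends to $\eta_--\eta_+$. For small $\eps$, conclusion (i) of Theorem~\ref{thm:main} cannot hold on both sides of it. We do not describe the optimal strategy near such a shock.
\end{Remark}

\section{Solvency criteria}\label{sec:ruin}

The probability of insolvency and the expected deficit at time $T$ correspond to $\ell=\mathbf 1_{(-\infty,0)}$ and $\ell(x)=(-x)_+$. They do not satisfy \eqref{eq:class}, but the next result applies to them for every $\eta>0$.

\begin{Proposition}\label{prop:insolv}
Let $\eta>0$, and let $\ell\not\equiv0$ be a nonincreasing loss function with $\ell(x)\le Ce^{-\zeta x}$ for all $x$ and all $\zeta$ near $\eta$. If $T\to\infty$ and $x_T/T\to\Lambda'(\eta)$, then every asymptotically optimal family for \eqref{eq:terminal} converges to $\alpha_\eta$.
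\end{Proposition}
\begin{proof}
Let $s=T-t$ be large and $u=x/s$ close to $\Lambda'(\eta)$. The constant retention $\alpha_{I'(u)}$ and Lemma~\ref{lem:Q} give $v(t,x,y)\le Ce^{-sI(u)}$. Proposition~\ref{prop:lower} gives $v(t,x,y)\ge\ell(-\sqrt s)\,e^{-sI(u)-C\sqrt s}$. Hence $-\log v=sI(x/s)+O(\sqrt s)$. The differential of the main term with respect to $(t,x)$ is $A_{I'(u)}$. So \eqref{eq:flat} holds on $(0,x_T)+B_{T^{3/4}}$ with $\delta\to0$.
\end{proof}

For the ruin probability we suppose that there is an adjustment coefficient, that is, a number $R>0$ with $\Lambda(R)=0$. It is unique and $\Lambda'(R)>0$, because $\Lambda$ is strictly convex and $\Lambda(0+)=0$. It exists under the usual conditions: the stationary mean of $c(Y)$ exceeds that of $\int z\,\nu(Y,dz)$, and $q(y,0)>c(y)$ for all $y$. The first condition gives $\Lambda'(0+)<0$, and the second gives $\Lambda(\eta)\to\infty$.

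\begin{Theorem}\label{thm:ruin}
Let Assumptions~\ref{ass:Y} and~\ref{ass:Z} hold, and let $R>0$ satisfy $\Lambda(R)=0$.
\begin{enumerate}
\item[(i)] Let $x\to\infty$, with horizons $T\in(0,\infty]$ such that $x/T\to a\in[0,\Lambda'(\infty))$. Every asymptotically optimal family for \eqref{eq:psi} converges to $\alpha_\eta$, where $\eta=R$ if $a\le\Lambda'(R)$ and $\eta=I'(a)$ otherwise.
\item[(ii)] There is $C_\psi\in(0,\infty)$ such that, uniformly in $y$,
\[
\psi(\infty,x,y)\sim C_\psi\,h_R(y)\,e^{-Rx}\qquad\text{as }x\to\infty .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Put $u\doteq\max\{x/T,\Lambda'(R)\}$, $\zeta\doteq I'(u)\ge R$ and $s\doteq x/u\le T$. Since $\Lambda(\zeta)\ge0$, stopping the martingale $e_\zeta(t,X^\zeta_t,Y_t)$ at ruin gives $\psi\le Ce^{-sI(u)}$. Proposition~\ref{prop:lower} gives $\psi\ge e^{-sI(u)-C\sqrt s}$. Thus
\begin{equation}\label{eq:logruin}
-\log\psi(T,x,y)=\max_{\zeta'\ge R}\{\zeta'x-\Lambda(\zeta')T\}+O(\sqrt x),
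\end{equation}
where the maximum is read as $Rx$ if $T=\infty$. The maximizer $\zeta$ is a continuous function of $x/T$. Hence $\psi(T-t,\cdot,\cdot)$ satisfies \eqref{eq:flat} on $(0,x)+B_{x^{3/4}}$ with $\delta\to0$, and Theorem~\ref{thm:main} applies.

(ii) Write $\psi(x,y)=\psi(\infty,x,y)$, $e_\zeta(x,y)=e_\zeta(0,x,y)$ and $w\doteq\psi/e_R$. We have just seen that $w$ is bounded. Let $x>x'>\alpha_R$. Use the retention $\alpha_R$ until the first time $\varsigma$ at which the wealth falls below $x'$, and continue almost optimally. This gives
\[
\psi(x,y)\le\E\bigl[\psi(X_\varsigma,Y_\varsigma);\,\varsigma<\infty\bigr]\le e_R(x,y)\sup_{[x'-\alpha_R,\,x']\times E}w .
\]
By Theorem~\ref{thm:main}(i), the supremum is $(1+o(1))\inf_yw(x',y)$ as $x'\to\infty$. So $\limsup_{x}\sup_yw\le\liminf_{x}\inf_yw$, and $w$ has a finite limit $C_\psi$, uniformly in $y$.

It remains to show that $C_\psi>0$. Let $R'\doteq3R/2$, so that $\Lambda(R')>0$, and let $\Phi(x,y)\doteq(e_R+e_{R'})(x\vee0,y)$. For $x\ge1$,
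\[
\mathcal L^\alpha\Phi=\mathcal G\Phi+c\,\partial_x\Phi+\int\Theta\,d\nu,\qquad
\Theta\doteq\Phi(x-z\wedge\alpha,y)-\Phi(x,y)+(1+\theta)(z-\alpha)_+|\partial_x\Phi| .
\]
Let $\Theta_0\doteq\phi(Rz)e_R+\phi(R'z)e_{R'}$, which is at most $Cze^{-Rx}$. If $z\wedge\alpha\le x$, then $\Theta\ge\Theta_0$ by \eqref{eq:k}. Otherwise $\Theta\ge\Phi(0,y)-\Phi(1,y)\ge c_1$ for a constant $c_1>0$. In both cases $\Theta\ge\Theta_0-\Theta_0^2/(4c_1)$. Therefore there are $x_1\ge1$ and $c_2>0$ such that
\[
\mathcal L^\alpha\Phi\ge\Lambda(R')e_{R'}-Ce^{-2Rx}\ge c_2e^{-R'x}\qquad\forall x\ge x_1,\ \alpha\in[0,\infty].
\]
Take any strategy, and let $\varsigma$ be the first time at which the wealth falls below $x_1$. The process $\Phi(X_{t\wedge\varsigma},Y_{t\wedge\varsigma})$ is a bounded submartingale. So it converges, and $\int_0^\varsigma e^{-R'X_t}dt<\infty$ almost surely. On $\{\varsigma=\infty\}$ its limit must then be zero. It follows that $\Phi(x,y)\le C\,\PP[\varsigma<\infty]$.

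The ruin probability of the strategy is at least $\PP[\varsigma<\infty]\inf_y\psi(x_1,y)$. The infimum is positive by \eqref{eq:logruin} and monotonicity. Hence $C_\psi>0$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
For $k\in C(E)$ let $P^k_t\varphi(y)\doteq\E_y[e^{\int_0^tk(Y_s)ds}\varphi(Y_t)]$. By Assumption~\ref{ass:Y}, $C^{-1}\mu(\varphi)\le P^k_{t_0}\varphi\le C\mu(\varphi)$ for $\varphi\ge0$. So $P^k_{t_0}$ maps the strictly positive continuous functions into a set of finite diameter for Hilbert's projective metric. By \citet{Bir} it is a strict contraction for that metric, and it has a unique normalized strictly positive eigenfunction $h$. The operators $P_t^k$ commute, so $P^k_th=e^{\Lambda t}h$ for some $\Lambda$ and all $t$.

The twisted kernel at time $t_0$ dominates a positive multiple of $\mu$. Doeblin's theorem gives exponential convergence to an invariant law. Hence $\Lambda$ is an isolated, algebraically simple eigenvalue of $\mathcal G+k$. Such an eigenvalue and its normalized eigenfunction depend analytically on the bounded perturbation $k$ \citep[Chapter~VII]{Kat}. This gives the regularity in $\eta$, and also the local uniformity of the Doeblin constant.

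Under the law twisted with $\eta$, the expectation of $\exp\int_0^t(k_\zeta-k_\eta)(Y_s)\,ds$ lies between two constant multiples of $e^{(\Lambda(\zeta)-\Lambda(\eta))t}$. Jensen's inequality and $t\to\infty$ give
\[
\Lambda(\zeta)-\Lambda(\eta)\ge\pi_\eta(k_\zeta-k_\eta),
\]
with equality at $\zeta=\eta$. Thus $\Lambda'(\eta)=\pi_\eta(k'_\eta)$ and $\Lambda''(\eta)\ge\pi_\eta(k''_\eta)>0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:dpp}]
This is the usual dynamic programming principle, and we recall why no regularity of the value is needed. The law of $(Y,m)$ is not controlled, and the predictable $\sigma$-field of its canonical space is countably generated. So there is a countable family of strategies such that, for every initial state, each strategy is a $dt\times d\PP$-a.e.\ limit of a sequence from the family. Taking upper limits, we may parametrize the strategies by the Polish space $\mathbb N^{\mathbb N}$. The cost is then a Borel function of the starting point and of the parameter.

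The infimum of such a function over the parameter is lower semianalytic, and it admits universally measurable $\eps$-minimizers \citep[Propositions~7.47 and~7.50]{BS}. By the strong Markov property, the conditional cost of any strategy at a stopping time $\varsigma\le\tau$ is at least $V_\varsigma$. Applying this to a strategy which is continued $\eps$-optimally after $\varsigma'$ gives (V1). Applying it at $\tau$ shows that the cost of any strategy is at least $\E[V_\tau]$. This gives (V2) and the statement on $\delta$-optimality.
\end{proof}

\end{document}
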